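# Shannon Entropy from Batched Collision Counts: Order $r$ and $T$ Samples Resolve About $4^r\log^3T$ Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large alphabets, a few collision probabilities do not determine Shannon entropy. What one observes, however, are integer collision counts, whose law carries more information than their means. We study estimators that split $T$ samples from a distribution on $m$ symbols into disjoint batches of adaptively chosen sizes, and see only the exact collision counts of orders up to $r$ in each batch. For $r\ge2$ and $T\ge m$, we prove that the minimax error for Shannon entropy is
$$\tfrac12\log_+\frac{m}{4^r\log^3T}+O(\log\log m).$$
The lower bound comes from two distributions with very different entropies whose counts are nearly indistinguishable at every batch size up to $T$. The upper bound uses a congruence modulo $2^r$. At fixed accuracy, $O(m)$ samples suffice once $r\ge\log_4m$. When $4^r\le m/\log^{30}m$, the logarithm of the required sample size is $(m/4^r)^{1/3}$, up to powers of $\log m$.

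## 1. Introduction

The Shannon entropy of a distribution $P$ on $m$ symbols can be estimated to fixed accuracy from on the order of $m/\log m$ samples, provided the estimator sees the whole histogram [1–3]. Collision counts are a much smaller summary. They give optimal estimators of integer-order Rényi entropies [4–6], and they can be collected batch by batch [7]. How much they reveal about Shannon entropy is less clear.

Earlier work approaches this question through the collision probabilities $C_k(P)=\sum_ip_i^k$. Życzkowski [8] extrapolated low-order Rényi entropies to order one, Harremoës [9] described their joint range, and Raj et al. [10] studied their analytic continuation. The closest work is that of Gates [11], who builds a hierarchy of such approximations and proves that $C_2,\ldots,C_r$ do not determine $H(P)$ when $m>r$. In his framework the order sets the resolution, and the sample size sets only the precision. He proposes adaptive schemes as a direction for further work.

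These results concern the expected values of the counts. We ask instead: *how accurately can any procedure estimate Shannon entropy from collision counts of order at most $r$?* We allow many disjoint batches, with adaptively chosen sizes totalling at most $T$, and arbitrary processing of the exact counts. We know of no earlier determination of the minimax error in this setting.

The answer, for $T\ge m$, is that such a procedure resolves $4^r\log^3T$ symbols, up to powers of $\log m$. This rests on three results. First, a parity statistic resolves about $4^r$ symbols from $O(4^r)$ samples. Second, with very large budgets, the same statistic gains a further factor of about $\log^3T$. Third, we construct an example showing that no procedure does better, apart from powers of $\log m$. It follows that polynomially many samples give fixed accuracy only when $r\ge\log_4m-O(\log\log m)$, while linearly many suffice when $r\ge\log_4m$.

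Several ingredients come from elsewhere. Congruences modulo powers of two among sums of binomial coefficients are the obstruction in the Hilbert–Kamke problem [12,13]. The number of symbols with odd count was studied by Karlin [14]; see also [15]. Moment matching is the standard route to lower bounds for symmetric properties [3,16]. Lemma 4 is a Weyl-type inverse statement in the spirit of [17], with the sharp exponential dependence on the degree that we need. Truncating the logarithm of a zero-free generating function is Barvinok's method [18].

Section 2 defines the model. Sections 3 and 4 prove the upper bounds, and Sections 5 and 6 prove the lower bound. Section 7 combines them, and Section 8 discusses their scope.

## 2. Preliminaries

Logarithms are natural, and $\log_+x=\max(\log x,0)$. The letters $A$ and $c$ denote large and small positive absolute constants, which may change from line to line unless they carry a subscript. We write $\|h\|_I=\sup_I|h|$, and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

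### 2.1. Collision Counts and Collision Schemes

In a batch of $N$ independent draws from $P$, let $n_i$ be the number of occurrences of symbol $i$. The collision counts are
$$M_k=\sum_i\binom{n_i}{k}.$$
Thus $M_1=N$, and $M_k/\binom Nk$ is the statistic $\widehat C_k$ of [11]. If the batch size is Poisson with mean $\lambda$, the $n_i$ are independent Poisson variables with means $\lambda p_i$.

A *scheme of order $r$ and budget $T$* works in rounds. In each round it chooses a batch size, using past observations and its own randomness, and observes $(M_1,\ldots,M_r)$ for a fresh batch of that size. The sizes sum to at most $T$. The scheme then outputs a number $\widehat H$.

The scheme has *accuracy $\varepsilon$* if $|\widehat H-H(P)|\le\varepsilon$ with probability at least $2/3$ for every $P$ on $m$ symbols. Let $\mathcal E(m,r,T)$ be the infimum of the attainable accuracies. We always assume $r\ge2$.

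### 2.2. Classical Tools

**(a) Markov's inequality.** A polynomial $h$ of degree at most $n$ satisfies $\|h'\|_I\le2n^2\|h\|_I/|I|$ on any interval $I$.

**(b) Poisson masses.** If $\lambda\ge1$ and $j\ge0$ is an integer with $|j-\lambda|\le2\sqrt\lambda$, then $e^{-\lambda}\lambda^j/j!\ge c/\sqrt\lambda$.

**(c) Carathéodory's inequality.** If $\sum_{k\ge1}\gamma_kz^k$ is analytic with real part at most $M$ on $|z|\le\varrho$, then $|\gamma_k|\le2M\varrho^{-k}$.

**(d) Harmonic measure in a strip** [19]. Let $f$ be analytic and of at most exponential growth on a closed vertical strip of width $w$. Then $\log|f(s)|\le\int\log|f|\,d\mu_s$, where $\mu_s$ is harmonic measure on the two edges. If $s$ has height $y$ and distance $x$ from the left edge, the density of $\mu_s$ at height $\omega$ on the right edge is
$$\frac{\sin(\pi x/w)}{2w\,[\cosh(\pi(\omega-y)/w)+\cos(\pi x/w)]}.$$
For the left edge, replace $x$ by $w-x$.

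**(e) Two-constants theorem** [19]. Let $f$ be analytic on $\operatorname{Re}z>0$ with $|f|\le M$, and let $|f|\le\epsilon$ on $(0,1]$, where $\epsilon\le1\le M$. Then $|f(x)|\le M\epsilon^{2/(\pi x)}$ for $x\ge1$. Indeed, the slit $(0,1]$ has harmonic measure $\frac2\pi\arcsin(1/x)$ at $x$.

**(f) Markov's moment theorem** [20]. For measurable $f:[0,1]\to[0,1]$, some $\{0,1\}$-valued step function with at most $R$ jumps in $(0,1)$ has the same integrals as $f$ against $1,x,\ldots,x^{R-1}$.

## 3. Entropy from the Parity of Counts

### 3.1. A Congruence

Let $U$ be the number of symbols that occur an odd number of times in a batch. Expanding $(-1)^n=(1-2)^n$ gives
$$\mathbf 1\{n\text{ odd}\}=\sum_{k\ge1}(-2)^{k-1}\binom nk.$$
The terms with $k>r$ are divisible by $2^r$, so
$$U\equiv\sum_{k=1}^r(-2)^{k-1}M_k\pmod{2^r}.\tag{1}$$
For example, the counts $(3,2,1,1)$ give $(M_1,M_2,M_3)=(7,4,1)$, and $7-8+4=3=U$.

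Define
$$\theta=\sin^2(\pi/2^r),\qquad g(x)=-\log(1-\theta+\theta e^{-x}),\qquad\Phi_P(t)=\sum_ig(tp_i).$$
Then $4\le4^r\theta\le10$ and $\theta\le\frac12$. The function $g$ is increasing and concave on $[0,\infty)$, with
$$\theta(1-e^{-x})\le g(x)\le\theta\min(x,2).\tag{2}$$

**Lemma 1** (An observable transform of $P$). *Take two independent batches with Poisson$(t/4)$ sizes and odd counts $U,U'$. Then $V=\cos(2\pi(U-U')/2^r)$ is a function of their collision counts through order $r$, and*
$$\mathbb EV=e^{-\Phi_P(t)},\qquad\operatorname{Var}V\le25\theta^2(t+t^2).$$

*Proof.* The first claim follows from (1). Symbol $i$ has odd count with probability $u_i=(1-e^{-tp_i/2})/2$, independently of the others. With $\zeta=e^{2\pi\mathrm i/2^r}$,
$$\mathbb EV=\prod_i|1-u_i+u_i\zeta|^2=\prod_i\bigl(1-4\theta u_i(1-u_i)\bigr)=e^{-\Phi_P(t)}.$$
The difference $U-U'$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with total variance $v\le t/2$. Its fourth moment is therefore at most $v+3v^2\le t+t^2$. Since $0\le1-V\le5\theta(U-U')^2$, the variance bound follows. ∎

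### 3.2. Estimation with a Linear Budget

**Theorem 1** (Parity estimator). *Let $\beta\ge1$, $0<\varepsilon<1$ and $1\le\tau\le\beta4^r$. Some scheme of order $r$ and budget $O_{\beta,\varepsilon}(\tau)$ has accuracy $\frac12\log(1+6m/\tau)+3\varepsilon$.*

*Proof.* Put $\psi(x)=g(x)/(\theta x)$, which decreases from $1$ to $0$, and
$$\rho(t)=\frac{\Phi_P(t)}{\theta t}=\sum_ip_i\psi(tp_i).$$
Frullani's formula $\int_0^\infty(\psi(tp)-\psi(t))\,dt/t=\log(1/p)$ gives
$$H(P)=\int_0^\infty(\rho(t)-\psi(t))\frac{dt}t.$$
By (2), $0\le\rho(t)-\psi(t)\le\min(t/2,1,2m/t)$.

Let $t_j=\tau e^{-j\varepsilon}$, and let $J$ be the first index with $t_J\le\varepsilon$. The range $t<t_J$ contributes at most $\varepsilon$ to the integral. The range $t>\tau$ contributes between $0$ and $\log(1+6m/\tau)$, and we estimate it by the midpoint. Since $\rho$ is monotone with values in $[0,1]$, the sum $\varepsilon\sum_{j<J}\rho(t_j)$ is within $\varepsilon$ of $\int_{t_J}^\tau\rho\,dt/t$. As $\psi$ is known, it remains to estimate this sum.

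At $t_j$, average $\ell_j=\lceil\ell e^{j\varepsilon/2}\rceil$ independent copies of $V$. Since $\Phi_P(t_j)\le10\beta$, we may clip the average to $[e^{-10\beta},1]$. Let $\widehat\rho_j$ be its negative logarithm divided by $\theta t_j$. Lemma 1 gives
$$\mathbb E|\widehat\rho_j-\rho(t_j)|\le5e^{10\beta}\sqrt{(1+1/\varepsilon)/\ell_j}.$$
These bounds decay geometrically. For $\ell=\ell(\beta,\varepsilon)$ large enough, the sum is thus estimated within $\varepsilon$ with probability at least $5/6$.

The expected number of samples is $\sum_j\ell_jt_j/2=O_{\beta,\varepsilon}(\tau)$. Imposing a budget of six times this number adds at most $1/6$ to the failure probability. ∎

## 4. Extrapolation at Large Budgets

A large budget lets us measure $e^{-\Phi_P(t)}$ even when it is a small negative power of $T$. This extends the range of $t$ by a factor of $\log T$. We now show that the high precision of these measurements is worth about two more such factors.

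### 4.1. Stability of Entropy

In this subsection $m$ is large, $4^r\le m$, $e\le\tau\le m^2$, and $d$ is an odd integer with $30\log^2m\le d\le m$. Put $\eta=m^{-5d}$, so that $d\eta\le\tau^{-2d-1}$.

For distributions $P,Q$ on $m$ symbols and complex $s$, let $F(s)=\sum_ip_i^s-\sum_iq_i^s$, omitting zero masses. We assume
$$|\Phi_P(t)-\Phi_Q(t)|\le\eta\quad(0\le t\le\tau),\qquad|F(k)|\le\eta\quad(k=1,\ldots,2d).\tag{3}$$
Write $\omega=\operatorname{Im}s$ and $w=d-1$. Let $\mathcal R$ be the rectangle $\frac32\le\operatorname{Re}s\le\frac32+\frac w2$, $|\omega|\le w$.

**Lemma 2** (Power sums of complex order). *Under (3), $|F(s)|\le2m^3(r^{A_1}/\tau)^{\operatorname{Re}s}$ on $\mathcal R$.*

*Proof.* We bound the product of $F$ with an explicit function $E$, and then divide by $E$.

*The product.* Put $b=\log((1-\theta)/\theta)\ge0$ and $a_n=b+(2n+1)\pi\mathrm i$. By partial fractions,
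$$g''(x)=-\frac1{4\cosh^2((x+b)/2)}=\sum_{n\in\mathbb Z}(x+a_n)^{-2}.$$
We have $|a_n|\ge\pi$ and $\sum_n|a_n|^{-3/2}<1$. Hence $|g^{(k)}|\le k!$ on $[0,\infty)$. Also, the function $E(s)=\sum_na_n^{-s}$ satisfies $|E(s)|\le e^{\pi|\omega|/2}$ for $\operatorname{Re}s\ge\frac32$.

Let $g_k$ be the Taylor coefficients of $g$ at $0$, and let $\operatorname{Re}s=\sigma:=d+\frac12$. Integrate by parts $d+1$ times and use
$$\int_0^\infty\frac{x^{d-s}\,dx}{(x+a)^{d+1}}=\frac{\Gamma(d+1-s)\Gamma(s)}{d!}\,a^{-s}.$$
This gives
$$\int_0^\infty\Bigl(g(x)-\sum_{k=1}^dg_kx^k\Bigr)x^{-s-1}dx=-\frac{\pi E(s)}{s\sin\pi s}.$$
Rescaling $x$ and summing over the masses, we obtain
$$-\frac{\pi E(s)F(s)}{s\sin\pi s}=\int_0^\infty\Bigl(\Phi_P(t)-\Phi_Q(t)-\sum_{k=1}^dg_kF(k)t^k\Bigr)t^{-s-1}dt.$$

For $t\le1/\tau$, Taylor expansion to order $2d$ bounds the bracket by $d\eta t^{d+1}+2t^{2d+1}$. This range contributes at most $4\tau^{-\sigma}$. For $t\ge1/\tau$, the polynomial contributes at most $2d\eta\tau^d\le2\tau^{-\sigma}$. The difference $\Phi_P-\Phi_Q$ contributes at most $\eta\tau^\sigma\le\tau^{-\sigma}$ on $[1/\tau,\tau]$, and at most $m\tau^{-\sigma}$ beyond $\tau$ by (2). Therefore
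$$|\tau^sF(s)E(s)|\le m\,e^{d+5|\omega|}\qquad(\operatorname{Re}s=\sigma).\tag{4}$$

*A point where $E$ is not small.* Consider the strip $\frac32\le\operatorname{Re}s\le\sigma$, which has width $w$. For real $s$,
$$E(s)=2\sum_{n\ge0}|a_n|^{-s}\cos(s\arg a_n).$$
Here $|a_0|\le3r$ and $\arg a_0\ge\pi/(3r)$. So the middle third of the strip contains a real $s_0$ with $|\cos(s_0\arg a_0)|=1$. Since $|a_n/a_0|^2\ge1+n^2/r^2$ and $s_0\ge10r^2$,
$$\sum_{n\ge1}|a_n/a_0|^{-s_0}\le\sum_{n\ge1}\frac{2r^2}{s_0n^2}<\frac12.$$
Thus $|E(s_0)|\ge(3r)^{-d}$.

*Division.* The function $\xi(s)=\frac\pi2|\omega|-\log|E(s)|$ is nonnegative on the strip. By (d), $\int|\omega|\,d\mu_{s_0}\le Ad$, and hence $\int\xi\,d\mu_{s_0}\le Ad\log r$.

Let $u(s)=\log(|\tau^sF(s)|/(2m^3))$. On the left edge $u\le0$, because $|F|\le2$. On the right edge $u\le d+5|\omega|+\xi$, by (4).

For $s\in\mathcal R$ with $x=\operatorname{Re}s-\frac32$, the density in (d) shows that $\mu_s\le A(x/w)\mu_{s_0}$ on the right edge. Consequently
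$$u(s)\le A\frac xw\int(d+5|\omega|+\xi)\,d\mu_{s_0}\le A_1x\log r,$$
which implies the claim. ∎

**Lemma 3** (Entropy stability). *Under (3),*
$$|H(P)-H(Q)|\le\log\Bigl(1+\frac{m\log^Am}{\tau d^2}\Bigr)+\frac2m.$$

*Proof.* By Mellin inversion, for $t>0$,
$$\Psi(t):=\sum_i\frac{tp_i}{1+tp_i}-\sum_i\frac{tq_i}{1+tq_i}=\frac1{2\mathrm i}\int_{\operatorname{Re}s=1/2}\frac{t^sF(s)}{\sin\pi s}\,ds.$$
Let $t\le\tau_1:=\tau/(er^{A_1})$. Move the contour to the line $\operatorname{Re}s=\frac32$, with a detour along the other three sides of $\mathcal R$. The residues crossed total at most $d\eta\tau^d\le e^{-d}$.

The right side of $\mathcal R$ has half-integer real part, and there $|t^sF(s)|\le2m^3e^{-d/2}$ by Lemma 2. Elsewhere on the new contour, $|\omega|\ge w$ and $|t^sF(s)|\le2m^3$. Throughout, $|\sin\pi s|\ge ce^{\pi|\omega|}$. Hence
$$|\Psi(t)|\le Am^3e^{-d/2}\le e^{-d/3}\qquad(0<t\le\tau_1).$$

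Now put $\kappa=\frac12+\frac1{\log m}$. For $\operatorname{Re}z>0$, the point $t=\tau_1z^{1/\kappa}$ makes an angle of at least $1/\log m$ with the negative real axis. The rational function $\Psi$ is analytic there and bounded by $m^2$.

By (e), $|\Psi(\tau_1z^{1/\kappa})|\le m^2e^{-c\log^2m}$ for $1\le z\le d/\log^2m$. Since $1/\kappa\ge2-4/\log m$ and $d\le m$, it follows that $|\Psi|\le m^{-2}$ on $(0,\tau_2]$, where
$$\tau_2=\frac{e^{-4}\tau_1d^2}{\log^4m}\ge\frac{\tau d^2}{\log^Am}.$$

Finally, the identity $p\log(1/p)=\int_0^\infty\bigl(\frac{tp}{1+tp}-\frac{tp}{1+t}\bigr)t^{-2}dt$ gives
$$H(P)-H(Q)=\int_0^\infty\Psi(t)\,t^{-2}dt.$$
Each sum in $\Psi$ lies in $[t-t^2,t]$, so $|\Psi(t)|\le t^2$, and the range $t\le\tau_2$ contributes at most $2/m$. By concavity, each sum also lies in $[0,t/(1+t/m)]$. The range $t>\tau_2$ therefore contributes at most $\log(1+m/\tau_2)$. ∎

### 4.2. The Resulting Estimator

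**Theorem 2** (Large budgets). *Let $m$ be large, $4^r\le m$ and $\log^4m\le\log T\le m$. Some scheme of order $r$ and budget $T$ has accuracy*
$$\frac12\log\Bigl(1+\frac{m\log^Am}{4^r\log^3T}\Bigr)+\frac1m.$$

*Proof.* Let $\tau=\log T/(10\theta)$, and let $d$ be the largest odd integer not exceeding $\log T/(200\log m)$. These satisfy the conditions of Section 4.1. Estimate each of the following from $\lceil T^{1/2}\rceil$ repetitions:

- $e^{-\Phi_P(t)}$, at every multiple $t$ of $T^{-1/10}$ in $[0,\tau]$;
- the probability that $M_2=0$ in a batch of size $N$, for every $N\le2d$.

The expected number of samples is $O(m^4T^{3/5})=o(T)$. Together with Hoeffding's inequality, this shows that with probability $1-o(1)$ the budget is respected and every estimate is within $T^{-1/5}$ of its target.

Call a distribution *consistent* if it matches all the estimates to this tolerance. Output the midpoint between the infimum and supremum of the entropies of consistent distributions, or $0$ if there are none. By Lemma 3, it suffices to verify (3) for any consistent $P,Q$.

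On $[0,\tau]$, both $\Phi_P$ and $\Phi_Q$ are $\theta$-Lipschitz and at most $\frac1{10}\log T$. They therefore differ by at most $3T^{-1/10}$.

The probability that $M_2=0$ is $N!\,\sigma_N$, where $\sigma_N$ is the $N$th elementary symmetric function of the masses. So $\sigma_N\le1/N!$, and its values for $P$ and $Q$ differ by at most $2T^{-1/5}/N!$. Newton's identities
$$C_k=\sum_{j=1}^{k-1}(-1)^{j-1}\sigma_jC_{k-j}+(-1)^{k-1}k\sigma_k$$
give $|F(k)|\le6T^{-1/5}+2\max_{1\le j<k}|F(j)|$. Since $F(1)=0$, we get $|F(k)|\le6\cdot2^kT^{-1/5}$ for $k\le2d$.

Both bounds are at most $T^{-1/20}\le m^{-5d}$, as required. ∎

## 5. Polynomial Phases of Poisson Counts

For the lower bound we must control every statistic of the counts, and we do so through their characteristic function. For $\alpha\in\mathbb R^r$, let
$$\phi(x)=\sum_{k=1}^r\alpha_k\binom xk,\qquad G(z)=e^{-z}\sum_{j\ge0}e^{2\pi\mathrm i\phi(j)}\frac{z^j}{j!}.$$
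A batch of Poisson$(N)$ size satisfies
$$\mathbb E\,e^{2\pi\mathrm i\sum_k\alpha_kM_k}=\prod_iG(Np_i).\tag{5}$$

Put $B=144r^4$ and $\eta_r=c_14^{-r}B^{-2}$, where $c_1$ is sufficiently small. For $\Lambda>0$, the *ladder points* are the numbers $\Lambda(1+1/B)^{-j}$, $j=0,1,\ldots$, that are at least $1$. Call $\phi$ *coherent up to $\Lambda$* if $|G(\lambda)|^2\ge1-\eta_r$ at every ladder point $\lambda$. We show that coherence forces $G$ to be zero-free in a large disk.

### 5.1. Coherent Phases Vary Slowly

**Lemma 4** (Removal of congruences). *Let $\phi$ be coherent up to $\Lambda\ge B$. There is a real polynomial $h$ of degree at most $r$ such that $h(0)=0$, $\phi-h$ is integer-valued on $\mathbb Z$, and $\|h'\|_{[0,\Lambda]}\le1/(4\sqrt\Lambda)$.*

*Proof.* Let $\lambda$ be a ladder point, and let $Y,Y'$ be independent Poisson$(\lambda)$ variables. Then
$$\eta_r\ge1-|G(\lambda)|^2\ge8\,\mathbb E\langle\phi(Y)-\phi(Y')\rangle^2.\tag{6}$$

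For each integer $0\le j<B$, there is a ladder point in $[j+1,j+2]$. By (6) and (b), $\phi(j+1)-\phi(j)$ is congruent modulo $1$ to a number $\delta_j$ with $|\delta_j|\le\delta:=A\sqrt{B\eta_r}$.

Since $\phi(x+1)-\phi(x)$ has degree less than $r$, the $r$th differences of the sequence $(\delta_j)$ are integers. Their absolute values are at most $2^r\delta<1$, so they vanish. This is the step that requires the factor $4^{-r}$ in $\eta_r$.

Hence there is a polynomial $h$ of degree at most $r$ with $h(0)=0$ and $h(j+1)-h(j)=\delta_j$ for $0\le j<B$. The difference $\phi-h$ is an integer at $0,\ldots,r$, and therefore at every integer.

Each of these intervals $[j,j+1]$ contains a point where $|h'|\le\delta$. By (a), $\|h''\|_{[0,B]}\le\frac12\|h'\|_{[0,B]}$. Thus $\|h'\|_{[0,B]}\le2\delta<1/(4\sqrt B)$.

Suppose the claimed bound fails. By continuity, $\|h'\|_{[0,x]}=1/(4\sqrt x)$ for some $x\in(B,\Lambda)$. By (a), there is an interval $I\subset[0,x]$ of length $x/(4r^2)$ on which $h'$ has constant sign and $|h'|\ge1/(8\sqrt x)$.

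The middle third of $I$ contains a ladder point $\lambda\ge x/(12r^2)\ge48$. Since $\sqrt\lambda\le\sqrt x\le x/(12r^2)$, all integers within $\sqrt\lambda$ of $\lambda$ lie in $I$. Any two such integers satisfy
$$\frac{|j-j'|}{8\sqrt x}\le|h(j)-h(j')|\le\frac12.$$
In particular, $\langle\phi(j)-\phi(j')\rangle=|h(j)-h(j')|$. Now (6) and (b) give $\eta_r\ge c\lambda/x\ge c/(12r^2)$, which is false for small $c_1$. ∎

### 5.2. A Zero-Free Disk

**Lemma 5** (Coherence excludes zeros). *There is $c_2\in(0,1)$ such that, if $\phi$ is coherent up to $\Lambda>0$, then $G$ has no zero in $|z|\le c_2\Lambda/r^4$.*

*Proof.* We always have $|e^zG(z)-1|\le e^{|z|}-1$, so there is no zero in $|z|\le\frac12$. By taking $c_2$ small, we may therefore assume that $\Lambda\ge B$ and that $D=\Lambda/(2r^2)$ exceeds a large absolute constant. Let $n=\lceil D/10^4\rceil$. It suffices to show that $G(z)\ne0$ for $|z|\le n$.

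Take $h$ from Lemma 4 and put $f=e^{2\pi\mathrm ih}$. Repeated use of (a) gives $|h^{(k+1)}(0)|\le D^{-k}/(4\sqrt\Lambda)$. Hence $|f'/f|\le2/\sqrt D$ on the complex disk of radius $D$ about $0$.

Write $f(z+y)/f(z)=\sum_kb_ky^k$. Cauchy's estimates on the circles of radii $D/2$ and $\sqrt{kD}/2$ give
$$|b_k|\le e^{\sqrt D}(2/D)^k\quad(k\ge0),\qquad|b_k|\le\bigl(2e/\sqrt{kD}\bigr)^k\quad(1\le k\le n).\tag{7}$$

For a function $u$ on the nonnegative integers, let $\mathcal P[u]=e^{-z}\sum_ju(j)z^j/j!$. Then $G(z)=\mathcal P[f]$. We compare $f(j)/f(z)$ with its Taylor polynomial $f_n(j)=\sum_{k<n}b_k(j-z)^k$.

The numbers $\mathcal P[(j-z)^k]$ have exponential generating function $\exp(z(e^y-1-y))$. For $1\le k\le n$, Cauchy's estimate on $|y|=\sqrt{k/n}$ bounds them by $(e\sqrt{kn})^k$. By the second bound in (7),
$$|\mathcal P[f_n]-1|\le\sum_{k\ge1}\bigl(2e^2\sqrt{n/D}\bigr)^k\le\frac13.$$

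Next, for every integer $j\ge0$,
$$|f(j)/f(z)-f_n(j)|\le3e^{\sqrt D}\bigl(4|j-z|/D\bigr)^n.$$
For $|j-z|\le D/4$, this follows by summing the Taylor tail with the first bound in (7). Otherwise, bound the two terms separately, using (7), $|f(j)|=1$ and $|f(z)|\ge e^{-\sqrt D}$.

Since $|j-z|^n\le n^ne^{j+|z|}$, we obtain
$$\bigl|\mathcal P[f/f(z)-f_n]\bigr|\le3e^{\sqrt D}(4e^5n/D)^n\le3e^{\sqrt D-n}\le\frac13.$$
Thus $|G(z)/f(z)-1|\le\frac23$, and $G(z)\ne0$. ∎

## 6. Indistinguishability from Finite-Order Counts

Our two distributions have a common part and a differing part. The common part consists of many copies of a geometric sequence of masses, and it makes (5) negligible for every incoherent phase. The differing parts have many equal power sums, which makes them almost invisible to every coherent phase.

### 6.1. Matching Power Sums with Integer Multiplicities

**Lemma 6** (Matched lists). *Let $R\ge1$ be an integer, $0<\delta<1$, $W\ge R/\delta$, $b=\delta/(4R^2)$ and $0<a<b$. There are finite lists $\mathcal A,\mathcal B$ of numbers in $(0,1]$, with equal power sums of orders $1,\ldots,R$, such that:*

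1. *the number of copies of $a$ in $\mathcal A$ is within $6R$ of $W/a$;*
2. *the other entries of $\mathcal A$ have sum at most $7\delta W$;*
3. *apart from those copies, the two lists have at most $2W/b+6R$ entries in total.*

*Proof.* Let $h$ be a polynomial of degree less than $R$. By (a), $\|h\|_{[0,1]}\le2\|h\|_{[b,1]}$, and hence $|h(b)-h(a)|\le\delta\|h\|_{[b,1]}$. By the Hahn–Banach theorem and Carathéodory's convexity theorem, there are $x_0,\ldots,x_R\in[b,1]$ and real weights with $\sum_j|w_j|\le\delta$ such that
$$h(b)-h(a)=\sum_jw_jh(x_j)\quad\text{for all such }h.$$

Let $\nu$ be the signed measure with mass $W/a$ at $a$, mass $-W/b$ at $b$, and mass $Ww_j/x_j$ added at each $x_j$. Its moments of orders $1,\ldots,R$ vanish. Equivalently, its tail function $u(x)=\nu((x,1])$ is orthogonal on $[0,1]$ to $1,x,\ldots,x^{R-1}$.

Apply (f) to $u-\lfloor u\rfloor$, and call the resulting step function $v$. Then $\lfloor u\rfloor+v$ is integer-valued and has the same orthogonality. It is therefore the tail function of a signed measure $\widetilde\nu$ on $(0,1]$ with integer masses and vanishing moments of orders $1,\ldots,R$.

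The function $u-\lfloor u\rfloor$ has at most $R+3$ jumps, and $v$ has at most $R+1$, counting a jump to zero at $1$. Each has size at most $1$. So $\widetilde\nu-\nu$ has total variation at most $2R+4\le6R$.

Let $\mathcal A$ and $\mathcal B$ list the positive and negative atoms of $\widetilde\nu$, with multiplicity. The three claims follow by comparison with $\nu$. ∎

### 6.2. The Construction

**Theorem 3** (Indistinguishable distributions). *Let $m$ be large, let $T\ge m$, and suppose that*
$$m_*:=4^r\log^3T\,\log^{25}m\le m/4.$$
*There are distributions $P,Q$ on $m$ symbols such that:*

1. *$H(P)\ge\log m-A$, while $Q$ is supported on at most $m_*$ symbols;*
2. *$C_k(P)=C_k(Q)$ for every positive integer $k\le\log T$;*
3. *for every batch size $N\le T$, the laws of $(M_1,\ldots,M_r)$ under $P$ and $Q$ are within $T^{-2}$ in total variation.*

*Consequently, $\mathcal E(m,r,T)\ge\frac12\log(m/m_*)-A$.*

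*Proof.* Note that $r\le\log m$. Set
$$K=\lceil2r^2\log T\rceil,\qquad R=2K,\qquad S=\lceil2K/\eta_r\rceil,\qquad L=3r^4/c_2,$$
$$\delta=1/\log m,\qquad W=SL(B+1)/\delta.$$
Let the list $\mathcal C$ contain $S$ copies of each number $L(1+1/B)^{-j}$, $j=0,1,\ldots$, that is at least $1/T$. Its sum is at most $\delta W$, and it has $O(SB\log T)$ entries.

With $b=\delta/(4R^2)$, we have
$$W/b+R+SB\log T=O\bigl(4^rr^{22}\log^3T\,\log^2m\bigr)=o(m_*).$$
We may thus apply Lemma 6 with $a=2W/m<b$. Let $Z\ge1$ be the common sum of the concatenated lists $(\mathcal A,\mathcal C)$ and $(\mathcal B,\mathcal C)$. Divide these lists by $Z$ to obtain $P$ and $Q$.

*Entropies and power sums.* The distribution $Q$ has at most $m_*$ atoms, and $P$ has at most $m/2+m_*\le m$. Under $P$, the copies of $a$ carry total probability $1-O(\delta)$, and each has probability at most $3/m$. Hence
$$H(P)\ge(1-O(\delta))\log(m/3)\ge\log m-A.$$
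The power sums of $P$ and $Q$ agree through order $R\ge\log T$.

*Characteristic functions.* Fix $1\le N\le T$ and $\alpha\in\mathbb R^r$, and put $\Lambda=NL/Z$. We claim that the values of (5) for $P$ and $Q$ differ by at most $2e^{-K}$.

Suppose first that $\phi$ is not coherent up to $\Lambda$. Every ladder point is the Poisson mean of $S$ atoms coming from $\mathcal C$, and $|G|\le1$ on $[0,\infty)$. Both products therefore have modulus at most $(1-\eta_r)^{S/2}\le e^{-K}$.

Suppose instead that $\phi$ is coherent. By Lemma 5, $\log G(z)=\sum_{k\ge1}\gamma_kz^k$ is analytic on $|z|\le\varrho:=3N/Z$. Since $|G(z)|\le e^{2|z|}$, (c) gives $|\gamma_k|\le4\varrho^{1-k}$.

For each of $\mathcal A$ and $\mathcal B$, the Poisson means are at most $\varrho/3$ and sum to at most $N$. The terms with $k\le R$ cancel, so
$$\Bigl|\sum_{x\in\mathcal A}\log G(Nx/Z)-\sum_{x\in\mathcal B}\log G(Nx/Z)\Bigr|\le8N\sum_{k>R}3^{1-k}\le e^{-K}.$$
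Both sums have nonpositive real part, and the exponential is $1$-Lipschitz in that half-plane. This proves the claim.

*Total variation.* By Fourier inversion, under Poisson$(N)$ sampling the probabilities of any one value of $(M_1,\ldots,M_r)$ differ by at most $2e^{-K}$. Conditioning on $M_1=N$ gives a batch of fixed size $N$. This event has the same probability under $P$ and $Q$, at least $1/(e\sqrt N)$, and on it the count vector takes at most $T^{r^2}$ values. The conditional laws are therefore within $eT^{r^2+1/2}e^{-K}\le T^{-2}$ in total variation.

*Schemes.* A scheme uses at most $T$ nonempty batches. Coupling its two runs batch by batch, we can make the outputs under $P$ and $Q$ agree with probability at least $1-1/T>2/3$. It therefore cannot have accuracy smaller than $(H(P)-H(Q))/2$. Finally, $H(Q)\le\log m_*$. ∎

## 7. Order and Budget as Resolution Parameters

### 7.1. The Tradeoff

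**Theorem 4** (Minimax error). *For all sufficiently large $m$, all $r\ge2$ and all $T\ge m$,*
$$\Bigl|\mathcal E(m,r,T)-\frac12\log_+\frac m{4^r\log^3T}\Bigr|\le A\log\log m.$$

*Proof.* If $m_*\le m/4$, the lower bound is Theorem 3. Otherwise the main term is itself $O(\log\log m)$.

For the upper bound, suppose first that $4^r>m$ or $\log T<\log^4m$. Theorem 1, with $\beta=1$, $\varepsilon=\frac12$ and $\tau=\min(4^r,cm)$, gives accuracy $\frac12\log_+(m/4^r)+O(1)$ within budget $m$. This suffices in both cases. In the remaining case, apply Theorem 2 with budget $\min(T,e^m)$. ∎

**Corollary 1** (Sample complexity). *Fix $0<\varepsilon<1$, and let $T_\varepsilon(m,r)$ be the least budget of a scheme of order $r$ and accuracy $\varepsilon$.*

1. *If $r\ge\log_4m$, then $T_\varepsilon(m,r)=O_\varepsilon(m)$.*
2. *If $4^r\le m/\log^{30}m$ and $m$ is large in terms of $\varepsilon$, then*
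$$\frac{(m/4^r)^{1/3}}{\log^9m}\le\log T_\varepsilon(m,r)\le(m/4^r)^{1/3}\log^Am.$$

*Proof.* For the first claim, use Theorem 1 with $\beta=6/\varepsilon$, $\tau=\beta m$, and $\varepsilon/6$ in place of $\varepsilon$.

For the second, the upper bound follows from Theorem 2. If $\log T$ equals the stated lower bound, then $T\ge m$ and $m_*=m/\log^2m$. Theorem 3 gives $\mathcal E(m,r,T)\ge\log\log m-A>\varepsilon$. ∎

### 7.2. Interpretation of the Tradeoff

While the main term in Theorem 4 is positive, each additional collision order lowers it by $\log2$, that is, by one bit. Obtaining the same reduction from data alone requires raising $T$ to the power $4^{1/3}$.

The results also separate collision counts from collision probabilities. Theorem 3, with $r=2$ and $T=m$, gives two distributions that share $C_k$ for all $k\le\log m$ and differ in entropy by $\log m-O(\log\log m)$. In the worst case, exact collision probabilities through order $\lceil\log_4m\rceil$ thus do little better than the constant guess $\frac12\log m$. Batched counts of the same orders give any fixed accuracy from $O(m)$ samples.

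## 8. Discussion

The non-identifiability theorem of [11] limits methods that treat collision counts only as estimates of their means. Theorem 4 determines how far that limit can be exceeded by processing the counts of disjoint batches in any other way. Up to $O(\log\log m)$ nats, the parity statistic and the frequency of collision-free batches already extract all the accuracy that is available in the worst case.

The results have consequences for mutual information. Suppose $X$ and $Y$ each take $m$ values, and a scheme sees the marginal and joint collision counts. Taking $Y=X$ transfers our lower bounds to $I(X;Y)$. If $r\ge2\log_4m$, estimating the three entropies separately gives any fixed accuracy from $O(m^2)$ samples. The critical order for polynomial budgets therefore lies between $(1-o(1))\log_4m$ and $\lceil2\log_4m\rceil$. We have not determined its leading constant.

The upper bounds have two restrictions. They use exact integer counts, since rounding destroys the congruence (1). They also use many batches: the lower bound covers a single batch, but we do not claim that it is attained there. In addition, we give no efficient implementation of the estimator in Theorem 2, and we have not optimized the powers of $\log m$.
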